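# Orderings of Nekrasov matrices and an order-free error bound for linear complementarity problems of B-Nekrasov matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error constant of a linear complementarity problem does not depend on the numbering of the variables, but the Nekrasov condition and the error bounds based on it do. We ask how to find the best numbering. Deciding whether some numbering gives a Nekrasov matrix is shown to be NP-complete. Under the Exponential Time Hypothesis it cannot be done in time $2^{o(n\log n)}$, even for integer entries bounded by $n^3$. For a Nekrasov matrix, minimizing the bound of Li, Dai and Li over all numberings is NP-hard even within exponential factors. For $B$-Nekrasov matrices $M=B^++C$ we give a bound, computable in polynomial time, which is at most their bound under every admissible numbering. If each row of $M$ has a nonnegative off-diagonal entry, it is the smallest possible bound depending only on $B^+$.

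## 1 Introduction

Given $M=[m_{ij}]\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(M,q)$ asks for a vector $x$ with
$$x\ge0,\qquad Mx+q\ge0,\qquad x^T(Mx+q)=0.$$
If $M$ is a $P$-matrix, that is, its principal minors are positive, there is exactly one solution $x^*$ [5]. Chen and Xiang [4] proved that then
$$\|x-x^*\|_\infty\le\kappa(M)\,\|\min\{x,Mx+q\}\|_\infty,\qquad \kappa(M)=\max_{d\in[0,1]^n}\|(I-D+DM)^{-1}\|_\infty,$$
where $D=\operatorname{diag}(d_i)$. For Nekrasov and $B$-Nekrasov matrices, $\kappa(M)$ was estimated by García-Esnaola and Peña [9,10] and by Li, Dai and Li [16]. Improved estimates were given by Dai, Li, Bai and Dong [7].

These estimates come from a recursion through the rows, so they depend on the order of the indices, although $\kappa(PMP^T)=\kappa(M)$ for every permutation matrix $P$. Matrices that become Nekrasov after such a permutation are called *Gudkov matrices* [11]. Bounds for their inverses are known once $P$ has been found [6,15]. We are not aware of any result on the cost of finding $P$, or of finding the best $P$.

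In this paper we determine that cost. Section 2 shows that both problems are NP-hard. It also shows that, under the Exponential Time Hypothesis, trying all $n!$ permutations recognizes Gudkov matrices in optimal time, up to a constant factor in the exponent.

Section 3 shows that the search can be avoided for $B$-Nekrasov matrices. For a nonsingular $M$-matrix $B$ and $e=(1,\dots,1)^T$, we compute $\sup_{r\ge0}\kappa(B+re^T)$ exactly. The resulting bound is at most $(n-1)\kappa(B^+)$, which is the quantity estimated in [10,16], and it can be $n-1$ times smaller.

Throughout, $N=\{1,\dots,n\}$, $n\ge2$, diagonal entries are positive, and $M$-matrices are nonsingular. We use the following facts [1]. A $Z$-matrix $B$ is an $M$-matrix if and only if $Bv>0$ for some $v>0$, and if and only if $B^{-1}\ge0$. The principal submatrices of an $M$-matrix are $M$-matrices with positive determinants. The comparison matrix of a Nekrasov matrix is an $M$-matrix.

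## 2 Orderings and error bounds for Nekrasov matrices

For a linear ordering $\prec$ of $N$, define recursively
$$h_i=\sum_{j\prec i}|m_{ij}|\,\xi_j+\sum_{j\succ i}|m_{ij}|,\qquad \xi_i=\frac{h_i}{m_{ii}},\qquad \eta_i=1+\sum_{j\prec i}\frac{|m_{ij}|}{\min\{m_{jj},1\}}\,\eta_j .$$
We call $\prec$ a *Nekrasov ordering* if $\xi_i<1$ for all $i$. Thus $M$ is a Nekrasov matrix if the natural ordering is a Nekrasov ordering, and a Gudkov matrix if some ordering is. In a Nekrasov ordering,
$$\text{each } j\ne i \text{ contributes at least } |m_{ij}|\,\xi_j \text{ to } h_i,\text{ wherever } j \text{ is placed.}\tag{1}$$

Applied to $PMP^T$, the bound of Li, Dai and Li reads as follows.

**Theorem 1** [16, Theorem 2]. *For every Nekrasov ordering $\prec$ of $M$,*
$$\kappa(M)\le\beta^\prec(M):=\max_{i\in N}\frac{\eta_i}{\min\{m_{ii}-h_i,1\}}.$$

Let $\beta^*(M)$ be the minimum of $\beta^\prec(M)$ over all Nekrasov orderings. The natural ordering can be arbitrarily far from this minimum.

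**Example 1.** For $0<\tau\le\frac12$, let
$$M=\begin{bmatrix}1&-\frac12&0\\-\frac12&1&0\\-2+2\tau&0&1\end{bmatrix}.$$
The natural ordering gives $h=(\frac12,\frac14,1-\tau)$ and the bound $(3-2\tau)/\tau$. The ordering $2\prec1\prec3$ gives $(8-6\tau)/(1+\tau)\le8$. For $\tau=0$, the natural ordering passes the first two rows and fails at the third, while $2\prec1\prec3$ still works. Hence choosing any currently admissible row may lead to a dead end.

Related ordering problems are known to be NP-complete, for example orderings with degree constraints [3] and row orderings with bounded growth in Gaussian elimination [18]. The next lemma encodes weighted degree constraints in the Nekrasov recursion.

**Lemma 1.** *Let $V$ and $T$ be disjoint finite sets. For distinct $i,j\in V$ and $t\in T$, let $w_{ij}$ and $c_{ti}$ be nonnegative integers, and let $\gamma_t\ge1$. Let the integer $R\ge1$ bound all the sums $\sum_jw_{ij}$, $\sum_tc_{ti}$ and $\sum_ic_{ti}$. Put $K=4R^3$, and define $M$ on $V\cup T$ by*
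$$m_{ii}=K^3,\qquad m_{ij}=-K^2w_{ij},\qquad m_{it}=m_{ti}=-Kc_{ti},\qquad m_{tt}=\gamma_t,$$
*with all other entries zero. For an ordering $\prec$, put*
$$o_i=\sum_{j\in V,\ j\succ i}w_{ij},\qquad \ell_t=\sum_{i\in V}c_{ti}o_i.$$
*Then:*

*(a) $M$ is an $M$-matrix, and its rows in $V$ are strictly diagonally dominant.*

*(b) In every Nekrasov ordering, $h_t\ge\ell_t$ for $t\in T$.*

*(c) If all of $V$ precedes $T$, then $\xi_i\le\frac12$ for $i\in V$ and $h_t\le\ell_t+\frac34$ for $t\in T$.*

*In particular, if the $\gamma_t$ are integers, then $M$ is a Gudkov matrix if and only if some ordering of $V$ has $\ell_t<\gamma_t$ for all $t$.*

*Proof.* The off-diagonal moduli in a row $i\in V$ sum to at most $K^2R+KR\le(2R/K)m_{ii}\le m_{ii}/2$. Let $v$ equal $1$ on $V$ and $2KR$ on $T$. Then
$$(Mv)_i\ge K^2(K-R-2R^2)>0,\qquad (Mv)_t\ge KR>0,$$
which proves (a). Since $K\xi_i\ge o_i$, part (b) follows from (1).

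If $V$ precedes $T$, induction along the ordering gives $\xi_i\le2R/K\le\frac12$ on $V$. Therefore
$$K\xi_i=o_i+\sum_{j\prec i}w_{ij}\xi_j+\frac1K\sum_tc_{ti}\le o_i+\frac{3R^2}{K},$$
and $h_t=K\sum_ic_{ti}\xi_i\le\ell_t+3R^3/K=\ell_t+\frac34$. ∎

Call a formula in conjunctive normal form *sparse* if each clause has one to three distinct literals, each variable occurs in at most three clauses, and each literal occurs in at most two. A 3-SAT formula is made sparse by giving each occurrence of a repeated variable its own copy and linking the copies by a cycle of implications [20]. This multiplies the number of clauses by at most four.

**Theorem 2.** *Recognizing rational Gudkov matrices is NP-complete, even within each of the following classes:*

*(a) symmetric $M$-matrices with at most three nonzero off-diagonal entries per row and all entries in a fixed finite set of integers;*

*(b) $M$-matrices in which at most one row is not strictly diagonally dominant.*

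*Moreover, for each fixed positive integer $\nu$, the following problem is NP-hard:*

*(c) given a rational symmetric Nekrasov $M$-matrix $A$ of order $n$, find a Nekrasov ordering with $\beta^\prec(A)\le2^{n^\nu}\beta^*(A)$.*

*Proof.* A proposed ordering is checked by solving a triangular linear system, so recognition is in NP.

(a) Given a sparse formula, let $V$ consist of its variables and their negations, and let $T$ be its set of clauses. Put $w_{ij}=1$ if $j$ is the negation of $i$, and $c_{ti}=1$ if $i\in t$. All other weights are zero. Take $\gamma_t=|t|$ and $R=3$.

Declare a literal false when it precedes its negation. Every truth assignment arises in this way, and $\ell_t$ counts the false literals of $t$. By Lemma 1, $M$ is a Gudkov matrix exactly when the formula is satisfiable.

(b) It is NP-complete to decide whether a digraph on $V$ has an ordering with at most $g$ backward arcs [14]. Apply Lemma 1 with $w_{ij}=1$ for each arc $(j,i)$ and $w_{ij}=0$ otherwise, and with a single index $t$ having $c_{ti}=1$ for all $i$ and $\gamma_t=g+1$.

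(c) Start from a sparse formula $\Phi$ with $m$ clauses. Introduce a new variable $\alpha$, add $\bar\alpha$ to every clause, and add the clause $t_0=\{\alpha\}$. Construct $M$ as in (a), but with $R=m+4$ and
$$\gamma_{t_0}=1+\frac1K+\tau,\qquad \tau=\frac{2^{-n^\nu}}{16},$$
where $n=|V|+|T|$. Put $A=M/K^3$. Below, $h_i$ refers to $M$.

If $\alpha$ precedes both $\bar\alpha$ and $t_0$, then
$$h_{t_0}=K\cdot\frac{K^2+K}{K^3}=\gamma_{t_0}-\tau.\tag{2}$$
Number $\alpha$ first, then the rest of $V$, then $T$. This makes $\bar\alpha$ true. By (2) and Lemma 1(c), $A$ is a Nekrasov matrix.

Suppose that $\Phi$ is unsatisfiable, and take any Nekrasov ordering. By Lemma 1(b), it satisfies all clauses other than $t_0$, so $\alpha\prec\bar\alpha$. Also $\alpha\prec t_0$, since otherwise $h_{t_0}=K>\gamma_{t_0}$. Thus (2) holds, and $\beta^*(A)\ge K^3/\tau$.

Suppose that $\Phi$ is satisfiable. Order $V$ by a satisfying assignment with $\alpha$ true, and put $T$ last. By Lemma 1(c), $m_{ii}-h_i\ge\frac14$ for every index $i$. The off-diagonal moduli in each row of $A$ sum to at most $\frac12$. If $j\prec i$ and $a_{ij}\ne0$, then $j\in V$ and $a_{jj}=1$. Hence $\eta_i(A)\le2$ by induction, and $\beta^*(A)\le8K^3$.

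The ratio between the two cases is at least $1/(8\tau)>2^{n^\nu}$. An ordering as in (c) would therefore decide whether $\Phi$ is satisfiable. ∎

Many NP-hard ordering problems, including the one used in (b), can be solved in time $2^nn^{O(1)}$ by dynamic programming over subsets [2]. We next show that no such saving is to be expected here.

The Exponential Time Hypothesis (ETH) asserts that, for some $\varepsilon>0$, 3-SAT with $v$ variables cannot be solved in time $O(2^{\varepsilon v})$. By [13], it excludes time $2^{o(m)}$ for formulas with $m$ clauses, and hence also for sparse formulas.

The next lemma groups variables into blocks and packs equations into long integers. Both devices are standard; see [14,17], and see [19] for a bound of the same order that uses long input numbers. To keep our entries small, we shall then generate the long numbers by the Nekrasov recursion itself.

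**Lemma 2.** *From a sparse formula with $m$ clauses, $m$ sufficiently large, one can compute in polynomial time*

- *integers $k=O(m/\log m)$, $1\le L\le m^{1/8}$ and $Q=\lceil m^{3/4}\rceil+1$,*
- *$O(m^{1/4})$ nonempty sets $U_t\subseteq\{1,\dots,k\}$, with each $u$ lying in $U_t$ for exactly six indices $t$,*
- *functions $f_{tu}:\{0,\dots,L\}\to\mathbb Z$ for $u\in U_t$, with $|f_{tu}|<4^Q$,*

*such that the formula is satisfiable if and only if some $a_1,\dots,a_k\in\{0,\dots,L\}$ satisfy*
$$\sum_{u\in U_t}f_{tu}(a_u)<0\quad\text{for all }t.\tag{3}$$

*Proof.* Regard the variables as $0$–$1$ variables. For each clause introduce two further $0$–$1$ variables $z,z'$, and put
$$\rho=(\text{sum of the literals of the clause})+z+z'-3.$$
Then $|\rho|\le3$, and the clause is true exactly when $\rho=0$ for some $z,z'$. There are at most $5m$ variables in all.

Divide the clauses into $s=\lceil m/(Q-1)\rceil=O(m^{1/4})$ nonempty groups of size at most $Q-1$. For a group with expressions $\rho_0,\rho_1,\dots$, put $E=\sum_j4^j\rho_j$. Then $E=0$ if and only if all $\rho_j=0$, because otherwise the first nonzero $\rho_j$ would be divisible by $4$. Replace $E=0$ by the two inequalities $E-1<0$ and $-E-1<0$. Index these $2s$ inequalities by $t$. In each of them, the moduli of the coefficients and of the constant term sum to at most $8(4^{Q-1}-1)/3+1<4^Q$.

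Assign to each variable a set of exactly three groups that includes all groups in which it occurs. Put $b=\lfloor\frac18\log_2m\rfloor$. Cut each class of variables with the same assigned set into as few blocks of size at most $b$ as possible. This gives $k\le5m/b+s^3=O(m/\log m)$ blocks. List the assignments of each block as $0,\dots,L$, where $L=2^b-1$, with repetitions if necessary.

Let $U_t$ consist of the blocks whose assigned set contains the group of $t$. Let $f_{tu}(a)$ be the contribution of block $u$, under assignment $a$, to the left side of inequality $t$. Include the constant term in one of these functions. The stated properties follow. ∎

**Theorem 3.** *Under ETH, no algorithm recognizes Gudkov matrices of order $n$ in time $2^{o(n\log n)}$. This holds even for $M$-matrices with integer entries of modulus at most $n^3$.*

For such matrices, exhaustive search takes time $n!\,n^{O(1)}=2^{O(n\log n)}$.

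*Proof.* Take the data of Lemma 2, with $m$ sufficiently large, and put
$$K=8m^2,\qquad \Omega=3(Q+1),\qquad \sigma=\frac{4^{-Q}}8,\qquad \Theta=\Omega L+\frac{L+2}4 .$$
We build a $Z$-matrix with four kinds of indices. The *chain* indices generate powers of $\frac14$, and the *guards* force the chain into a fixed order. The position of a *selector* along the chain encodes a value in $\{0,\dots,L\}$. The *tests* check these values.

*Step 1: the matrix.* The chain indices are the pairs $(a,j)$ with $0\le a\le L$ and $-2Q\le j\le Q$, listed lexicographically. Those with first component $a$ form *level* $a$. For $1\le a\le L$, call $g_a=(a,-2Q)$ a *gate*. Each chain index $c$ has a guard $c'$.

For each $u\in\{1,\dots,k\}$ there is a selector $u$, with weight $\lambda_u=6$ and function $f_u\equiv0$. For each of the $6k$ pairs with $u\in U_t$ there is a selector $tu$, with weight $\lambda_{tu}=1$ and function $f_{tu}$. Thus the weights sum to $12k$.

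For a selector $y$, put $f_y(-1)=0$. For $0\le a\le L$, the integer on the left below lies in $(0,4^{Q+1})$, so we may write
$$2\cdot4^Q+f_y(a)-f_y(a-1)=\sum_{j=0}^Q\omega_{y,a,j}\,4^{Q-j},\qquad \omega_{y,a,j}\in\{0,1,2,3\}.$$
Put $\omega_{y,a,-1}=\Omega-\sum_{j=0}^Q\omega_{y,a,j}\ge0$. Telescoping gives
$$\sum_{a=0}^p\sum_{j=0}^Q\omega_{y,a,j}\frac{4^{-j}}8=\frac{p+1}4+\sigma f_y(p),\qquad 0\le p\le L.\tag{4}$$

The rows are as follows, with all unlisted entries zero.

- A chain index $c$ has diagonal entry $K$, and entry $-K/4$ in the column of its lexicographic predecessor, if there is one. If $c=(a,0)$, it also has entry $-K/8$ in column $c'$. If $c$ is a gate, it also has entry $-\lambda_y$ in the column of each selector $y$.
- A guard $c'$ has diagonal entry $1$, and entry $-4$ in column $c$.
- A selector $y$ has diagonal entry $K$, and entry $-\omega_{y,a,j}$ in column $(a,j)$ for $0\le a\le L$ and $-1\le j\le Q$.
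- There is one test for each of the inequalities (5)–(7) below. Its diagonal entry is four times the right side. It has entry $-4K$ in the column of each index occurring on the left side.

$$K\sum_{a=1}^L\xi_{g_a}<6kL+1,\tag{5}$$
$$K(\xi_u+\xi_{tu})<\Theta+1\qquad\text{for all } t \text{ and } u\in U_t,\tag{6}$$
$$K\sum_{u\in U_t}(\xi_u+\xi_{tu})<|U_t|\,\Theta\qquad\text{for all }t.\tag{7}$$

The order of this matrix satisfies
$$m^{3/4}\le n=13k+2(L+1)(3Q+1)+O(m^{1/4})=O(m/\log m).$$
Since $k\Theta=O(m^{15/8})$, its entries are integers of modulus at most $4K\le n^3$.

Define
$$\phi_y(p)=\Omega(L-p)+\frac{p+1}4+\sigma f_y(p).$$
We shall use the bound $\sigma|f_y|<\frac18$ and the identity
$$\phi_u(p)+\phi_{tu}(p')=\Theta+\left(\Omega-\tfrac14\right)(L-p-p')+\sigma f_{tu}(p').\tag{8}$$

*Step 2: a Nekrasov ordering gives a solution of (3).* By (1), the test rows imply (5)–(7). The row of a guard $c'$ forces $c\prec c'$ and $\xi_c<\frac14$. If $c$ came before its lexicographic predecessor, we would have $\xi_c\ge\frac14$. Hence the chain appears in lexicographic order. Since $(a,0)$ precedes its guard, $\xi_{(a,0)}\ge\frac18$. Therefore $\xi_{(a,j)}\ge4^{-j}/8$ for $0\le j\le Q$.

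Let $p_y$ be the number of gates preceding the selector $y$. Each level $a>p_y$ lies entirely after $y$, and so contributes $\Omega$ to $h_y$. Applying (1) and (4) to the remaining levels gives
$$K\xi_y\ge\phi_y(p_y).\tag{9}$$

The gate rows give $K\xi_{g_a}\ge\sum_{y\succ g_a}\lambda_y$. By (5) and integrality,
$$\sum_t\sum_{u\in U_t}(p_u+p_{tu})=\sum_y\lambda_yp_y\le6kL.$$
If some pair had $p_u+p_{tu}\le L-1$, then (8) and (9) would give $K(\xi_u+\xi_{tu})\ge\Theta+\Omega-\frac38$, contrary to (6). Since there are $6k$ pairs, all of them satisfy $p_u+p_{tu}=L$.

Put $a_u=L-p_u$. Then $p_{tu}=a_u$, and (7)–(9) imply (3).

*Step 3: a solution of (3) gives a Nekrasov ordering.* Put $p_{tu}=a_u$ and $p_u=L-a_u$. For $a=0,\dots,L$ in turn, list level $a$ in lexicographic order and then the selectors with $p_y=a$. Finish with the guards and the tests.

Let $\varepsilon=\Omega(L+1)/K=O(m^{-9/8})$. Induction along the ordering gives, for all selectors $y$ and chain indices $c$,
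$$\xi_y\le\varepsilon<1,\qquad \xi_c\le\frac1{16}+\max\left\{\frac18,\frac{12k}K\right\}=\frac3{16}.$$
Thus $\xi_{c'}\le\frac34$ for each guard. For a test, $h$ equals four times the left side of its inequality. It remains to verify (5)–(7).

For $j\notin\{-2Q,0\}$ we have $\xi_{(a,j)}=\xi_{(a,j-1)}/4$, while $\xi_{(a,0)}=\frac18+\xi_{(a,-1)}/4$. Consequently
$$\xi_{(a,-1)}\le4^{-2Q},\qquad \xi_{(a,j)}\le\frac{4^{-j}}8+4^{-2Q}\quad(0\le j\le Q).$$
By (4),
$$K\xi_y\le\phi_y(p_y)+\delta,\qquad \delta=\Omega(L+1)4^{-2Q},$$
and $2k\delta<\sigma$ for large $m$.

By (8), the left side of (6) is at most $\Theta+\frac18+2\delta<\Theta+1$. The sums in (3) are at most $-1$, so the left side of (7) is at most $|U_t|\Theta-\sigma+2k\delta<|U_t|\Theta$. Finally, the predecessor of a gate has $\xi\le4^{-Q}$. Hence
$$K\sum_{a=1}^L\xi_{g_a}\le\sum_y\lambda_yp_y+L\left(K4^{-Q}+12k\varepsilon\right)=6kL+O(1/\log m),$$
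which proves (5).

*Step 4: conclusion.* The matrix is computed in polynomial time, and it is a Gudkov matrix exactly when the formula is satisfiable. We can check in polynomial time whether it is an $M$-matrix; if it is not, it is not a Gudkov matrix. Since $n\log n=O(m)$, an algorithm as in the statement would decide satisfiability in time $2^{o(m)}$. This contradicts ETH. ∎

Theorems 2 and 3 concern the search for an ordering. They do not prevent us from computing, by other means, an error bound that is at most $\beta^*(M)$. For Nekrasov matrices, standard $M$-matrix arguments suffice (compare [4,5]). We include the proof because it is needed in Section 3.

**Lemma 3.** *Let $B$ be an $M$-matrix. Then $\tilde B=I-D+DB$ is an $M$-matrix for every $d\in[0,1]^n$, and*
$$\kappa(B)=\theta_0(B):=\min\{\|v\|_\infty:\ v\ge e,\ Bv\ge e\}.$$

*Proof.* Let $x$ solve LCP$(B,Be-e)$. Then $v^*=x+e$ satisfies $\min\{v^*,Bv^*\}=e$, so it is feasible. Every feasible $v$ satisfies $\tilde Bv\ge e$. Hence $\tilde B$ is an $M$-matrix and $\tilde B^{-1}e\le v$, which gives $\kappa(B)\le\theta_0(B)$. For some $d\in\{0,1\}^n$ we have $\tilde Bv^*=e$. Thus $\kappa(B)\ge\|v^*\|_\infty\ge\theta_0(B)$. ∎

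Let $M$ be a Gudkov matrix with comparison matrix $\langle M\rangle$. Ostrowski's inequality $|A^{-1}|\le\langle A\rangle^{-1}$ for $H$-matrices [1], together with Theorem 1 applied to $\langle M\rangle$, gives
$$\kappa(M)\le\theta_0(\langle M\rangle)\le\beta^*(M).$$

## 3 An order-free error bound for B-Nekrasov matrices

Put $r_i^+=\max\{0,m_{ij}:j\ne i\}$ and write
$$M=B^++C,\qquad C=r^+e^T.$$
Then $B^+$ is a $Z$-matrix. Following [10], $M$ is a *$B$-Nekrasov matrix* if $B^+$ is a Nekrasov matrix with positive diagonal. The decomposition commutes with renumbering, so the known bound takes the following form.

**Theorem 4** [16, Theorem 4]. *If $B^+$ has positive diagonal and $\prec$ is a Nekrasov ordering of $B^+$, then*
$$\kappa(M)\le(n-1)\,\beta^\prec(B^+).$$

A $Z$-matrix equals its own $B^+$, so Theorems 2 and 3 also apply to finding and optimizing the ordering in Theorem 4.

There is a second source of loss. Theorem 4 is proved by estimating the right side of
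$$\kappa(M)\le(n-1)\,\kappa(B^+).\tag{10}$$
The same step is used in [10], and for related classes in [8,12]. By Lemma 3, the best bound obtainable in this way is $(n-1)\theta_0(B^+)$. We now replace (10) by an exact result.

For an $M$-matrix $B=[b_{ij}]$ and $k\in N$, define the matrix of order $n-1$
$$B^{(k)}=[\,b_{ij}-b_{ik}\,]_{i,j\ne k},$$
and put
$$\theta_k(B)=\min\{e^Ty:\ y\ge e,\ B^{(k)}y\ge e\},\qquad \theta(B)=\max_{0\le k\le n}\theta_k(B).$$
Thus $\theta(B)$ is invariant under renumbering. It is computed by $n+1$ linear programs, hence in polynomial time for rational data.

**Lemma 4.** *Let $B$ be an $M$-matrix. Then $B+re^T$ is a $P$-matrix for every $r\ge0$, and each $B^{(k)}$ is a $P$-matrix. If $v\ge e$ and $Bv\ge e$, then*
$$\theta(B)\le\sum_{i\in N}v_i-\min_{i\in N}v_i.\tag{11}$$

*Proof.* The principal minor of $B+re^T$ on a set $S$ is $\det(B_{SS})\,(1+e^TB_{SS}^{-1}r_S)>0$.

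Let $B_k$ be $B$ without row and column $k$. Then $B^{(k)}=B_k+ge^T$, where $g_i=-b_{ik}\ge0$. So $B^{(k)}$ is a $P$-matrix by the same calculation.

Let $y$ be $v$ without its $k$th component. Then $B^{(k)}y\ge B_ky\ge e$, so $\theta_k(B)\le e^Tv-v_k$. Also $\theta_0(B)\le\|v\|_\infty$. Since $n\ge2$, (11) follows. ∎

**Theorem 5.** *For every $M$-matrix $B$ of order $n\ge2$,*
$$\sup_{r\ge0}\kappa(B+re^T)=\theta(B).$$

*Proof.* For $r\ge0$ and $d\in[0,1]^n$, write
$$\tilde B=I-D+DB,\qquad \tilde M=I-D+D(B+re^T)=\tilde B+Dre^T.$$
Given $k$, extend a vector $y=(y_i)_{i\ne k}$ to $z\in\mathbb R^n$ by setting $z_k=-e^Ty$. Then
$$e^Tz=0,\qquad (\tilde Bz)_i=(1-d_i)y_i+d_i(B^{(k)}y)_i\quad(i\ne k).\tag{12}$$

We first prove the upper bound. Let $\|\tilde Mx\|_\infty\le1$. Replacing $x$ by $-x$ if necessary, choose $k$ with $x_k=\|x\|_\infty$. We must show that $x_k\le\theta(B)$.

If $e^Tx\ge0$, then $\tilde Bx=\tilde Mx-(e^Tx)Dr\le e$. By Lemma 3, $x\le\tilde B^{-1}e$ and $x_k\le\theta_0(B)$.

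If $e^Tx<0$, then $\tilde Bx\ge-e$. Let $y$ attain $\theta_k(B)$, let $z$ be its extension, and put $w=x+z$. By (12),
$$e^Tw<0,\qquad (\tilde Bw)_i\ge0\quad(i\ne k).$$
Suppose that $w_k\ge0$. Then
$$\sum_{j\ne k}\tilde b_{ij}w_j\ge-\tilde b_{ik}w_k\ge0\qquad(i\ne k).$$
The principal submatrix of $\tilde B$ on $N\setminus\{k\}$ has a nonnegative inverse. Hence $w\ge0$, contradicting $e^Tw<0$. Therefore $w_k<0$, that is, $x_k<\theta_k(B)$.

We now prove the lower bound. The choice $r=0$ gives $\theta_0(B)$. Fix $k\in N$. Since $B^{(k)}$ is a $P$-matrix, adding $e$ to the solution of LCP$(B^{(k)},B^{(k)}e-e)$ gives a vector $y$ with $\min\{y,B^{(k)}y\}=e$. Let $z$ be its extension. By (12), we can choose $d_i\in\{0,1\}$ so that $(\tilde Bz)_i=1$ for all $i\ne k$.

Take $d_k=1$ and $r=\rho e_k$, where $\rho>0$ and $e_k$ is the $k$th unit vector. The vector $g=\tilde B^{-1}e_k$ is nonnegative and nonzero. Put
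$$x(\rho)=z-\frac{(\tilde Bz)_k}{1+\rho\,e^Tg}\,g.$$
Since $\tilde Mz=\tilde Bz$ and $\tilde Mg=(1+\rho\,e^Tg)e_k$, we have $\tilde Mx(\rho)=e-e_k$. Hence $\kappa(B+\rho e_ke^T)\ge\|x(\rho)\|_\infty$. As $\rho\to\infty$, the right side tends to $\|z\|_\infty=e^Ty\ge\theta_k(B)$. ∎

**Corollary 1.** *Let $M=B^++C$, where $B^+$ is an $M$-matrix. Then*
$$\kappa(M)\le\theta(B^+)\le(n-1)\,\kappa(B^+).$$
*In particular, $\theta(B^+)\le(n-1)\beta^\prec(B^+)$ for every Nekrasov ordering of $B^+$. If every row of $M$ has a nonnegative off-diagonal entry, then $\theta(B^+)$ is the supremum of $\kappa(M')$ over all matrices $M'$ with the same $B^+$.*

*Proof.* The first inequality is Theorem 5. The second follows from (11), with $v$ attaining $\theta_0(B^+)=\kappa(B^+)$. Theorem 1 then gives the comparison with $\beta^\prec(B^+)$.

Under the last hypothesis, the largest off-diagonal entry in each row of $B^+$ is zero. The matrices with this $B^+$ are therefore exactly the matrices $B^++re^T$ with $r\ge0$, and Theorem 5 applies. ∎

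The hypothesis that $B^+$ is an $M$-matrix can be checked without finding an ordering. Under the row condition, any further improvement of the bound must use the entries of $C$. Computing $\theta(B^+)$ does cost more than the $O(n^2)$ operations needed to evaluate Theorem 4 for one given ordering.

**Example 2.** Examples 3 and 4 of [16] are the cases $s=\frac13$ and $s=\frac12$ of
$$M=\begin{bmatrix}1&s&s&\frac12\\ \frac15&1&-\frac25&\frac15\\ -1&0&1&-\frac16\\ \frac34&\frac34&\frac12&1\end{bmatrix},\qquad B^+=\begin{bmatrix}\frac12&s-\frac12&s-\frac12&0\\0&\frac45&-\frac35&0\\-1&0&1&-\frac16\\0&0&-\frac14&\frac14\end{bmatrix}.$$

For $s=\frac13$ we have $(B^+)^{-1}e=(\frac{215}{18},\frac{27}2,\frac{49}3,\frac{61}3)^T\ge e$, so $\theta_0=\frac{61}3$. The vectors $(2,1,5)$, $(1,4,8)$, $(2,1,1)$ and $(6,5,5)$ are feasible for $\theta_1,\dots,\theta_4$, respectively. Hence $\theta=\frac{61}3$.

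For $s=\frac12$ we have $(B^+)^{-1}e=(2,\frac{91}{20},\frac{22}5,\frac{42}5)^T\ge e$, so $\theta_0=\frac{42}5$. Here $(B^+)^{(2)}$ is an $M$-matrix that maps $(2,\frac{22}5,\frac{42}5)^T$ to $e$, so $\theta_2=\frac{74}5$. The vectors $(2,1,5)$, $(2,1,1)$ and $(2,3,2)$ are feasible for $\theta_1$, $\theta_3$ and $\theta_4$. Hence $\theta=\frac{74}5$.

| | Bound in [16] | Best bound obtainable from (10) | $\theta(B^+)$ |
|---|---|---|---|
| $s=1/3$ | $126$ | $61$ | $61/3$ |
| $s=1/2$ | $126/5$ | $126/5$ | $74/5$ |

By Corollary 1, neither entry in the last column can be lowered using $B^+$ alone.

**Example 3.** Let $n\ge3$ and $1-\frac2{n(n-1)}\le\lambda<1$. Let $B$ have entries $b_{ii}=1$ and $b_{i,i+1}=-\lambda$, with indices modulo $n$, and zeros elsewhere. For every $r\ge0$, the matrix $M=B+re^T$ is a $B$-Nekrasov matrix with $B^+=B$. Since $B^{-1}e=e/(1-\lambda)$, we have $\theta_0(B)=1/(1-\lambda)$.

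Fix $k$, and for $i\ne k$ let $y_i\in\{1,\dots,n-1\}$ be congruent to $k-i$ modulo $n$. Then $B^{(k)}y\ge B_ky\ge e$, so $\theta_k(B)\le n(n-1)/2\le\theta_0(B)$. Consequently
$$\kappa(M)\le\frac1{1-\lambda}\qquad\text{for all }r\ge0,$$
whereas every bound derived from (10) is at least $(n-1)/(1-\lambda)$.

## References

1. A. Berman, R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, 1994.
2. H. L. Bodlaender, F. V. Fomin, A. M. C. A. Koster, D. Kratsch, D. M. Thilikos, A note on exact algorithms for vertex ordering problems on graphs, *Theory Comput. Syst.* 50 (2012).
3. N. A. Borsik, P. Madarasi, Vertex-ordering and arc-partitioning problems, arXiv:2509.05245.
4. X. Chen, S. Xiang, Computation of error bounds for P-matrix linear complementarity problems, *Math. Program.* 106 (2006).
5. R. W. Cottle, J.-S. Pang, R. E. Stone, *The Linear Complementarity Problem*, Academic Press, 1992.
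6. L. Cvetković, P.-F. Dai, K. Doroslovački, Y.-T. Li, Infinity norm bounds for the inverse of Nekrasov matrices, arXiv:1112.5868.
7. P.-F. Dai, J. Li, J. Bai, L. Dong, Notes on new error bounds for linear complementarity problems of Nekrasov matrices, B-Nekrasov matrices and QN-matrices, *Numer. Math. Theory Methods Appl.* 12 (2019).
8. L. Gao, C. Li, A new improved error bound for linear complementarity problems for B-matrices, arXiv:1610.06305.
9. M. García-Esnaola, J. M. Peña, Error bounds for linear complementarity problems of Nekrasov matrices, *Numer. Algorithms* 67 (2014).
10. M. García-Esnaola, J. M. Peña, B-Nekrasov matrices and error bounds for linear complementarity problems, *Numer. Algorithms* 72 (2016).
11. V. V. Gudkov, On a certain test for nonsingularity of matrices, *Latv. Mat. Ezhegodnik 1965*, Zinatne, Riga, 1966.
12. Y. Hu, J. Liu, W. Zeng, The Schur complements for $SDD_1$ matrices and their application to linear complementarity problems, arXiv:2504.14308.
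13. R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, *J. Comput. System Sci.* 63 (2001).
14. R. M. Karp, Reducibility among combinatorial problems, in *Complexity of Computer Computations*, Plenum, 1972.
15. L. Yu. Kolotilina, Nekrasov type matrices and upper bounds for their inverses, *Zap. Nauchn. Sem. POMI* 482 (2019).
16. C. Li, P. Dai, Y. Li, New error bounds for linear complementarity problems of Nekrasov matrices and B-Nekrasov matrices, *Numer. Algorithms* 74 (2017); arXiv:1606.06838.
17. D. Lokshtanov, D. Marx, S. Saurabh, Slightly superexponential parameterized problems, *SIAM J. Comput.* 47 (2018).
18. R. Shah, J. Urschel, Entry growth in Gaussian elimination, arXiv:2608.19189.
19. A. Socała, Tight lower bound for the channel assignment problem, *ACM Trans. Algorithms* 12 (2016).
20. C. A. Tovey, A simplified NP-complete satisfiability problem, *Discrete Appl. Math.* 8 (1984).
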